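# Worst-Case Sum-Rate Loss of Interference Pricing With Missing Coordination Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study interference pricing in a downlink network in which some pairs of base stations (BSs) do not exchange prices. Each BS serves one user, users have equal weights, and the BSs update one at a time. Under full coordination the sum-rate never decreases. We ask how far it can fall when a few coordination links are missing. Suppose that the BSs lie on a $d$-dimensional lattice, that the gains are bounded by a path-loss law of exponent larger than $d$, and that a BS updates only when its utility improves by more than a fixed tolerance. We prove that $k$ missing short-range links cost $O(k\log^d(2+t/k))$ nats over $t$ updates, for any network size and any number of antennas. This order is attained when $t/k$ and the gain bound are large and the tolerance is small. The loss need not level off. We construct networks with bounded gains in which one missing link leads the algorithm, in exponential time and under every update order, from a nearly optimal equilibrium to an arbitrarily small fixed fraction of the sum-rate obtained with no coordination at all. With one missing link, deciding whether the algorithm terminates is PSPACE-hard, even for BSs on a line. Both negative results also hold at zero tolerance.**

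***Index Terms*—Base station coordination, Braess paradox, interference pricing, limited coordination, PSPACE-hardness.**

## I. Introduction

Cellular networks that reuse one frequency band are limited by inter-cell interference, and coordination among base stations (BSs) is a standard remedy. Interference pricing provides coordination without a central controller. Every user announces the marginal cost of the interference that it receives, and every BS maximizes its own rate minus the payments that it owes.

Escudero Garzás, Hong, Garcia, and García-Armada [1] developed this idea into the Interference Pricing BeamForming (IPBF) algorithm. To reduce backhaul traffic, they also proposed a variant, IPBF-L, in which a BS exchanges prices only with some neighbors. Their experiment, with one coordinated cluster and one user per cell, shows a very small sum-rate loss.

In economic terms, IPBF-L leaves some externalities unpriced. It is tempting to suppose that the damage is comparable to those externalities, so that a single missing link should cost about as much as the rates of the two users concerned. This is true for one update. However, the other BSs react to that update, and their reaction may allow it to be repeated.

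In this paper, we ask whether the damage caused by a missing link can accumulate, and at what speed. We show that it can accumulate until almost the whole sum-rate is gone. We also show that, if the BSs ignore very small improvements, it accumulates slowly. In a planar layout, the worst-case loss after $t$ updates has order $\log^2t$.

Section II discusses earlier work and Section III gives the model. Section IV contains the positive results. Section V shows how to make a pricing network execute rewriting rules, and Section VI uses this construction to prove the negative results. Section VII concludes. The main proofs are in the appendices.

## II. Literature Review and Summary of Contributions

Huang, Berry, and Honig [2] analyzed distributed interference pricing through supermodular games. Shi, Berry, and Honig [3] observed that convexity of the rate in the interference makes sequential updates monotone. We use their observation in (5) below. Related convergence results for beamforming and for parallel updates appear in [1], [4], [5]. These guarantees assume that every transmitter accounts for all the users that it disturbs. We know of no earlier bound on the accumulated loss when this assumption fails, apart from the immediate bound that is linear in the number of updates.

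Candogan, Ozdaglar, and Parrilo [6] showed that better-response dynamics in games close to potential games approach sets of approximate equilibria. Their bounds do not use spatial structure. Dinitz and Parter [7] found Braess paradoxes in wireless networks, in which improved technology worsens the equilibria of selfish users. In our paradox, the harmful improvement is coordination itself.

Game dynamics can be PSPACE-hard to predict [8]. So can local search with a quadratic potential, provided that the weights are exponentially large [9]. Orponen [10] showed that a symmetric neural network driven by a clock can simulate an asymmetric one, and that symmetric networks with polynomial weights perform only polynomial-size computations. Our construction is in the same spirit, but its gains, interaction range, and accuracy are independent of the network size.

Two further ideas are borrowed. Lyapunov functions with slowly varying weights have been used for majority dynamics [11], [12]. The exponential cost of carrying a resource with the help of intermediate depots is familiar from the jeep problem [13].

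Our contributions, all for one user per cell and equal weights, are the following.

1. *Convergence.* We identify the coordination graphs on which termination is guaranteed for all channels and all positive tolerances (Proposition 1).
2. *Loss law.* Under a path-loss bound and a positive tolerance, we bound the loss caused by missing links and show that the bound has the right order (Theorem 1 and Corollary 1).
3. *Collapse.* One missing link can take a nearly optimal network far below the uncoordinated sum-rate, and restoring the link afterwards does not help (Theorem 2).
4. *Complexity.* With one missing link, termination is PSPACE-hard to decide (Theorem 3).

*Notation:* Logarithms are natural. For $x\in\mathbb Z^d$, $|x|$ is the maximum norm. We write $\mathbf X\succeq0$ for a Hermitian positive semidefinite matrix. The symbol $\Delta$ denotes the change in a quantity.

## III. System Model and Problem Formulation

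There are $M$ BSs with $K$ antennas each, and BS $m$ serves the single-antenna user $m$. Noise powers and power budgets are normalized to one. Let $\mathbf h_{m,q}\in\mathbb C^K$ be the channel from BS $m$ to user $q$, and let $g_{m,q}=\|\mathbf h_{m,q}\|^2$. BS $m$ chooses a covariance $\mathbf W_m$ in $\mathcal W=\{\mathbf X\succeq0:\mathrm{Tr}[\mathbf X]\le1\}$. For a profile $\mathbf W=(\mathbf W_m)_m$, put

$$
S_q=\mathbf h_{q,q}^H\mathbf W_q\mathbf h_{q,q},\qquad
I_q=1+\sum_{m\ne q}\mathbf h_{m,q}^H\mathbf W_m\mathbf h_{m,q},\qquad
R_q=\log\Big(1+\frac{S_q}{I_q}\Big). \tag{1}
$$

The sum-rate is $R=\sum_qR_q$, and its maximum is $R_{\rm opt}$. The interference price of user $q$ is

$$
T_q=-\frac{\partial R_q}{\partial I_q}=\frac1{I_q}-\frac1{I_q+S_q}. \tag{2}
$$

Prices are exchanged along the edges of an undirected *coordination graph* $G$. Let $N(m)$ be the set of neighbors of $m$. The utility of BS $m$ is

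$$
U_m(\mathbf X;\mathbf W)=\log\Big(1+\frac{\mathbf h_{m,m}^H\mathbf X\mathbf h_{m,m}}{I_m(\mathbf W)}\Big)-\sum_{q\in N(m)}T_q(\mathbf W)\,\mathbf h_{m,q}^H\mathbf X\mathbf h_{m,q}. \tag{3}
$$

*Definition 1:* Fix a tolerance $\epsilon\ge0$. In a *move*, one BS $m$ replaces $\mathbf W_m$ by a maximizer of $U_m(\cdot\,;\mathbf W)$ over $\mathcal W$, provided that this raises its utility by more than $\epsilon$. A *run* $\mathbf W^0,\mathbf W^1,\ldots$ is a sequence of moves, in any order, that continues for as long as a move is available.

For $\epsilon=0$ and a cyclic order, these are the updates of IPBF when $G$ is complete, and of IPBF-L otherwise. With one user per cell, the power shadow price of [1] stays at zero if it starts there. We omit the stopping test of [1], which uses the network-wide sum-rate. A positive tolerance serves as a local stopping test. We write $R_{\rm unc}$ for the sum-rate without coordination, when each BS uses its matched beamformer at full power.

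We say that a network is *$(d,\alpha,\Gamma)$-local* if its BSs can be identified with distinct points of $\mathbb Z^d$ so that

$$
g_{m,q}\le\Gamma(1+|m-q|)^{-\alpha}\quad\text{for all }m,q. \tag{4}
$$

We always assume $\alpha>d$. Our problem is to determine how large the loss $R(\mathbf W^0)-R(\mathbf W^t)$ can be.

## IV. Guarantees Under Limited Coordination

### A. Graphs That Guarantee Convergence

The rate $R_q$ is convex in $I_q$. Hence a move of BS $m$ satisfies $\Delta R_q\ge-T_q\Delta I_q$ for each $q\ne m$, and therefore

$$
\Delta R_m+\sum_{q\in N(m)}\Delta R_q>\epsilon. \tag{5}
$$

If $G$ is complete, every move raises the sum-rate. Termination extends to only one other kind of graph, which is the kind simulated in [1].

*Proposition 1:* The following are equivalent for a graph $G$.

i) For all channels and all $\epsilon>0$, every run is finite.

ii) The non-isolated vertices of $G$ form a clique.

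*Proof:* See Appendix A. ■

### B. A Bound on the Loss

On other graphs a run may continue forever. In a local network with a positive tolerance, it nevertheless loses sum-rate slowly.

*Theorem 1:* Fix $d$, $\alpha>d$, $\Gamma$, and $\epsilon>0$. There are constants $\rho$ and $C$, depending only on these parameters, with the following property. Consider a $(d,\alpha,\Gamma)$-local network in which at most $k$ pairs of BSs within distance $\rho$ are non-adjacent in $G$.

i) If $k=0$, every move raises $R$ by at least $\epsilon/2$, and every run has at most $2M\Gamma/\epsilon$ moves.

ii) If $k\ge1$, every run satisfies

$$
R(\mathbf W^0)-R(\mathbf W^t)\le Ck\log^d(2+t/k). \tag{6}
$$

If $\mathbf W^0$ maximizes $R$, the right side of (6) also bounds the number of distinct BSs involved in the first $t$ moves.

*Proof:* See Appendix B. ■

Part i) supports the proposal of [1] to drop coordination between distant BSs, since the required radius does not depend on $M$. Part ii) covers the failure of short links. The next two sections show that the growth of (6) with $t$ is necessary.

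## V. Networks That Execute Rewriting Rules

From now on $K=1$, and $p_i\in[0,1]$ denotes the power of BS $i$. A BS is *on* if $p_i=1$ and *off* if $p_i=0$. Collinear channels give the same dynamics for any $K$.

### A. Rewriting Systems

A *rewriting system* has finitely many *registers*. Each register has its own finite set of *values*, and each value is *heavy* or *light*. A *configuration* $\mathcal C$ is a set containing one value of each register.

A *rule* $r$ consists of a set of registers, called its *support*, and two assignments $\mathrm{pre}(r)$ and $\mathrm{post}(r)$ of values to the support. It applies when $\mathrm{pre}(r)\subseteq\mathcal C$. It then erases the values $E_r=\mathrm{pre}(r)\setminus\mathrm{post}(r)$ and writes the values $P_r=\mathrm{post}(r)\setminus\mathrm{pre}(r)$. The system halts when no rule applies.

*Definition 2:* A system with a given initial configuration is *admissible* if the following hold.

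1. At most one rule applies in each reachable configuration.
2. One rule, the *free rule* $*$, erases exactly 260 heavy values and writes no heavy value.
3. Every other rule, called *ordinary*, erases at most one heavy value and writes exactly 260 heavy values.

Heavy values will be users with a substantial rate. An ordinary rule thus raises the sum-rate, as (5) demands. The free rule lowers it, and it will use the missing link.

### B. The Network

Let $c$ be a large perfect square, and put $\lambda=c^{-3/2}$ and $J=10^4$. Create one BS for each value $v$, two BSs $e_r$ and $f_r$ for each rule $r$, and one further BS $z$. The direct gain of BS $i$ is $\delta a_i$, where $\delta>0$ is small and

$$
a_v=\begin{cases}1,&v\text{ heavy},\\ \lambda,&v\text{ light},\end{cases}\qquad
a_z=1,\qquad a_{e_r}=8A_r,\qquad a_{f_r}=\frac{B_r-\lambda/2}{4}. \tag{7}
$$

Here $B_r=\sum_{v\in P_r}a_v$, while $A_r=2$ for ordinary rules and $A_*=261$.

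Two BSs *conflict* if each has gain $c$ to the user of the other. The conflicting pairs are:

- any two values of the same register;
- $e_r$ and each value, outside $\mathrm{pre}(r)$, of a register in the support of $r$;
- $f_r$ and each value, outside $\mathrm{post}(r)$, of a register in the support of $r$;
- each of $e_r,f_r$ and each of $e_{r'},f_{r'}$, whenever $r\ne r'$ have intersecting supports. We allow such conflicts for further pairs $r\ne r'$ as well.

The only other nonzero cross gains are

$$
\begin{aligned}
&g_{v,e_r}=a_v/A_r\quad(v\in E_r),&&g_{f_r,v}=1\quad(v\in P_r),\\
&g_{e_r,f_r}=1\quad(r\text{ ordinary}),&&g_{e_*,z}=1,\qquad g_{f_*,e_*}=J.
\end{aligned} \tag{8}
$$

The graph $G$ is complete except for the edge $\{e_*,f_*\}$. Since $g_{e_*,f_*}=0$, exactly one payment is omitted.

TABLE I
EXECUTION OF RULE $r$ IN CONFIGURATION $\mathcal C$

| Stage | BSs that are on, besides $z$ | Available moves |
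|---|---|---|
| 0 | $\mathcal C$ | $e_r$ turns on |
| 1 | $(\mathcal C\setminus E')\cup\{e_r\}$, with $E'\subsetneq E_r$ | any $v\in E_r\setminus E'$ turns off |
| 2 | $(\mathcal C\setminus E_r)\cup\{e_r\}$ | $f_r$ turns on |
| 3 | $(\mathcal C\setminus E_r)\cup\{e_r,f_r\}$ | $e_r$ turns off |
| 4 | $(\mathcal C\setminus E_r)\cup P'\cup\{f_r\}$, with $P'\subsetneq P_r$ | any $v\in P_r\setminus P'$ turns on |
| 5 | $(\mathcal C\setminus E_r)\cup P_r\cup\{f_r\}$ | $f_r$ turns off |

*Proposition 2:* Consider an admissible system whose supports have at most $s$ registers. Suppose that each BS interferes with at most $\nu$ users and each user has at most $\nu$ interferers. For $c\ge c_0(s)$ and $0<\delta\le\delta_0(c,s,\nu)$, there is $\epsilon_0=\epsilon_0(\delta,c,s,\nu)>0$ such that the following hold for $0\le\epsilon<\epsilon_0$ and each reachable configuration $\mathcal C$.

i) If rule $r$ applies to $\mathcal C$, the available moves are exactly those in Table I, where all unlisted BSs are off. If no rule applies, no move is available at Stage 0.

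ii) If no rule applies, Stage 0 is a strict local maximum of $R$. If the free rule applies, Stage 2 is a strict local maximum of $R$.

*Proof:* See Appendix C. ■

Every run therefore executes the system, using $4+|E_r|+|P_r|$ moves for each application of a rule $r$.

## VI. The Effect of One Missing Link

### A. Collapse of the Sum-Rate

We now design a system that carries all heavy values to the free rule. Its *sites* are the points of $\{0,\ldots,n-1\}^d$. Fix a shortest-path spanning tree of this grid, rooted at the origin, and order the children of each site. Every site has the following registers.

- A *control* register has the light values *idle*, *out*, and *back*. Exactly one site is not idle, and we say that it holds the *token*.
- A *pointer* has light values. It runs through the children of the site and then takes the value *done*.
- There are 520 *slots*, each *full* (heavy) or *empty* (light). The first 260 form bank 1 and the others form bank 2.

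The full slots of site $x$ always form an initial segment, whose length is the *level* $\ell_x$. Table II lists the rules. Each line stands for one rule per site and per combination of the values inspected. A rule that fills a bank requires that bank to be empty. Only the last rule is free.

TABLE II
RULES FOR A TOKEN AT SITE $x$ (IN RULES 1–3, THE POINTER OF $x$ IS A CHILD $y$)

| Rule | Token | Condition | Action |
|---|---|---|---|
| 1 | out | $\ell_y=0$, pointer of $y$ not done | fill bank 1 of $x$; pass the token to $y$ as *out* |
| 2 | out | $\ell_y>0$ | fill bank 1 of $x$; lower $\ell_y$ by one; become *back* |
| 3 | out | $\ell_y=0$, pointer of $y$ done | fill bank 1 of $x$; advance the pointer of $x$; become *back* |
| 4 | back | $x$ is not the root | fill bank 2 of $x$; pass the token to the parent as *back* |
| $*$ | back | $x$ is the root, bank 1 full | empty bank 1 of $x$; become *out* |

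*Theorem 2:* Fix $d\ge1$, $\alpha>d$, and $\kappa\in(0,1/2)$. There are constants $\Gamma$ and $\epsilon_0>0$ with the following property. For every large $n$, there are a $(d,\alpha,\Gamma)$-local single-antenna network with $M=\Theta(n^d)$ and $R_{\rm opt}=\Theta(M)$, a graph $G$ that lacks exactly one edge, and profiles $\mathbf W^0$ and $\mathbf W^{\rm end}$ such that:

i) Both profiles are strict local maxima of $R$, and

$$
R(\mathbf W^0)\ge(1-\kappa)R_{\rm opt},\qquad R(\mathbf W^{\rm end})\le\kappa R_{\rm unc}. \tag{9}
$$

ii) For $0\le\epsilon<\epsilon_0$, every run from $\mathbf W^0$ ends at $\mathbf W^{\rm end}$, after $e^{\Theta(n)}$ moves.

*Proof:* See Appendix D. ■

A local maximum of $R$ admits no move under full coordination. Thus the network can rest at $\mathbf W^0$ until the link fails, and it stays at $\mathbf W^{\rm end}$ after the link is restored.

*Corollary 1:* Fix $d$ and $\alpha>d$, a sufficiently large $\Gamma$, and a sufficiently small $\epsilon>0$. Let $k\ge1$, and let $t/k$ exceed a suitable constant. Over the networks and graphs of Theorem 1, the largest possible loss within $t$ moves is

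$$
\Theta\big(k\log^d(t/k)\big).
$$

*Proof:* The upper bound is (6). For the lower bound, take $k$ copies of the network of Theorem 2, with $\kappa=1/4$ and zero gains between copies. Coordinate all pairs except the $k$ designated ones. A copy finishes within $e^{C'n}$ moves, for a constant $C'$, and loses $\Omega(n^d)$ nats. Choose $n=\lfloor\log(t/k)/C'\rfloor$. ■

### B. Deciding Convergence

The token can also carry out a computation as it travels.

*Theorem 3:* Fix $\alpha>1$. There are constants $\Gamma$ and $\epsilon_0>0$ such that the following problem is PSPACE-hard for every $0\le\epsilon<\epsilon_0$. The input is a $(1,\alpha,\Gamma)$-local single-antenna network with gains from a fixed finite set, a graph $G$ that lacks exactly one edge, and an on/off initial profile. The task is to distinguish the case in which every run is finite from the case in which every run is infinite.

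*Proof:* See Appendix E. ■

With the edge restored and $\epsilon>0$ fixed, every run on the same networks ends within $O(M)$ moves.

## VII. Conclusion

We have determined the worst-case order of the sum-rate loss caused by missing coordination links, for local networks with one user per cell and a positive tolerance. In the plane, one missing link costs $O(\log^2t)$ nats over $t$ updates. This order is attained, and the process can continue until the network performs far worse than it would without coordination.

The constructions are worst-case. They use weak direct channels, very strong cross channels, and a particular starting point, and they make no prediction for typical fading. The upper bound requires $\epsilon>0$, and we do not know the exact growth of the loss at $\epsilon=0$.

## Appendix A
## Proof of Proposition 1

Assume ii). An isolated BS moves at most once, because its full-power matched beamformer is optimal whatever the others do. Between such moves, (5) shows that each move raises the total rate of the clique by more than $\epsilon$. This total is bounded, so the run is finite.

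If ii) fails, there are non-adjacent, non-isolated BSs, say 1 and 2. If they have a common neighbor, call one such neighbor an *anchor*. Otherwise, take one neighbor of each as anchors. In both cases, each of BSs 1 and 2 is adjacent to exactly one anchor.

Use collinear channels. For each anchor $u$, set $g_{u,u}=1/2$, $g_{1,u}=1$, and $g_{2,u}=2$. Set $g_{1,1}=1/16$, $g_{2,2}=4$, and $g_{1,2}=79$. All other gains are zero.

Anchors that start at full power never move. Their price $T$ satisfies $1/T=I(2I+1)$, where $I=1+p_1+2p_2$. Thus $1/T=3,10,21,36$ at $(p_1,p_2)=(0,0),(1,0),(0,1),(1,1)$, respectively. The unique optimal powers of BSs 1 and 2 are the projections onto $[0,1]$ of

$$
\frac1T-16\qquad\text{and}\qquad\frac1{2T}-\frac{1+79p_1}{4}.
$$

At the four profiles, these projections equal $p_2$ and $1-p_1$. For small $\epsilon>0$, a run that starts at one of the four profiles therefore stays among them and never ends. ■

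## Appendix B
## Proof of Theorem 1

Put

$$
\sigma=\Gamma\sum_{x\in\mathbb Z^d}(1+|x|)^{-\alpha},\qquad
\sigma_\rho=\Gamma\sum_{|x|>\rho}(1+|x|)^{-\alpha}.
$$

Since $\alpha>d$, we can choose an integer $\rho\ge1$ with $(1+\sigma)\sigma_\rho\le\epsilon/8$. Call a BS *regular* if it is adjacent to all other BSs within distance $\rho$, and *defective* otherwise. At most $2k$ BSs are defective.

For $S\ge0$ and $I\ge1$, all first and second partial derivatives of $\varphi(S,I)=\log(1+S/I)$ have absolute value at most one. Hence any change of $\mathbf W_m$ gives $|\Delta R_q|\le g_{m,q}$. By (5), a move of a regular BS gives

$$
\Delta R\ge\epsilon-\sigma_\rho\ge7\epsilon/8. \tag{10}
$$

Since $0\le R\le M\Gamma$, this proves i).

*Truncation.* Let $\tilde R_q$ be the rate of user $q$ when interferers at distance greater than $\rho$ are ignored. Put $\tilde R=\sum_q\tilde R_q$ and $Z=\tilde R-R$. We claim that any change of a single covariance $\mathbf W_m$ gives

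$$
|\Delta Z|\le\epsilon/8. \tag{11}
$$

If $|q-m|>\rho$, then $\tilde R_q$ is unchanged, so these users contribute at most $\sigma_\rho$ in total. If $|q-m|\le\rho$, write

$$
\tilde R_q-R_q=\varphi(S_q,\tilde I_q)-\varphi(S_q,\tilde I_q+Y_q).
$$

Here $\tilde I_q$ is the truncated interference plus noise, and the distant interference $Y_q\le\sigma_\rho$ does not depend on $\mathbf W_m$. By the bound on second derivatives, this difference changes by at most $g_{m,q}\sigma_\rho$. Summing over $q$ proves (11).

By (10) and (11), a move of a regular BS raises $\tilde R$ by at least $3\epsilon/4$.

*A weighted sum-rate.* Define $\beta>0$ by $\sigma(e^{\beta\rho}-1)=\epsilon/4$, and let $L=\lceil\beta^{-1}\log(2+t/k)\rceil$. Let $D_q$ be the distance from $q$ to the nearest defective BS, or $\infty$ if there is none. Put

$$
w_q=e^{-\beta\max\{L-D_q,0\}},\qquad \Phi=\sum_qw_q\tilde R_q.
$$

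A move of $m$ affects $\tilde R_q$ only if $|q-m|\le\rho$. For such $q$, we have $|w_q-w_m|\le w_m(e^{\beta\rho}-1)$. Since $\sum_q|\Delta\tilde R_q|\le\sigma$, it follows that

$$
\Delta\Phi\ge w_m(\Delta\tilde R-\epsilon/4).
$$

Thus a move of a regular BS raises $\Phi$ by at least $w_m\epsilon/2$. A move of a defective BS lowers it by at most $e^{-\beta L}(\sigma+\epsilon/4)$.

Let $\mathcal B=\{q:D_q<L\}$, so that $|\mathcal B|\le2k(2L)^d$. BSs outside $\mathcal B$ are regular and have weight one. Suppose that they make $t'$ of the first $t$ moves. As $te^{-\beta L}\le k$,

$$
\Phi(\mathbf W^t)-\Phi(\mathbf W^0)\ge\frac\epsilon2t'-k\Big(\sigma+\frac\epsilon4\Big). \tag{12}
$$

*Return to the sum-rate.* At every profile, $0\le\tilde R-\Phi\le\sigma|\mathcal B|$. Moreover, $\mathbf W^0$ and $\mathbf W^t$ differ in at most $|\mathcal B|+t'$ covariances. Changing these one at a time and using (11) gives

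$$
|Z(\mathbf W^t)-Z(\mathbf W^0)|\le(|\mathcal B|+t')\epsilon/8.
$$

Together with (12), this yields

$$
R(\mathbf W^t)-R(\mathbf W^0)\ge\frac{3\epsilon}8t'-(\sigma+\epsilon)(|\mathcal B|+k). \tag{13}
$$

This proves (6). If $\mathbf W^0$ is optimal, the left side of (13) is nonpositive. Hence $t'=O(kL^d)$, and at most $|\mathcal B|+t'=O(kL^d)$ BSs have moved. ■

## Appendix C
## Proof of Proposition 2

Choose $c$ so large that $s\lambda\le1$ and $\sqrt c>8\cdot2088\,(J+2)^2$. Then $\sum_{v\in E_r}a_v\le A_r$ for every rule, and every $a_i$ lies in $[\lambda/8,2088]$.

At an on/off profile $p$, define

$$
F_i(p)=\frac{a_i}{I_i}-\sum_{j\in N(i)}g_{i,j}\frac{a_jp_j}{I_j^2}. \tag{14}
$$

Call the first term the *benefit* of $i$ and the sum its *charge*. Say that $i$ *prefers on* if $F_i>0$ and *prefers off* if $F_i<0$. We first determine all preferences and then pass to the true utilities.

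In each stage of Table I, no two conflicting BSs are on. Hence every BS $j$ that is on has $I_j\le2$, except that $I_{e_*}\le J+2$ when $f_*$ is on. Call a BS *blocked* if it conflicts with a BS that is on. A blocked BS prefers off, because

$$
F_i\le\frac{2088}{c}-\frac{c\lambda}{8(J+2)^2}<0.
$$

A BS with zero charge prefers on.

*BSs not changed by $r$.*

- BS $z$ and the values in $\mathcal C\setminus E_r$ have zero charge at every stage.
- A value outside $\mathcal C\cup P_r$ is blocked by the current value of its register, or by $e_r$ or $f_r$.
- Let $r'\ne r$. If the two supports intersect, then $e_{r'}$ and $f_{r'}$ are blocked in Stages 1–5. In Stage 0, or if the supports are disjoint, every register of $r'$ has its value from $\mathcal C$ on, and that value suffers no interference. Since $r'$ does not apply, $e_{r'}$ is blocked. BS $f_{r'}$ is blocked unless $\mathrm{post}(r')\subseteq\mathcal C$, and in that case its charge is $B_{r'}>a_{f_{r'}}$.

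All these BSs prefer their current state. The same argument covers every BS at Stage 0 of a configuration in which no rule applies.

*Erased values.* A value $v\in E_r$ has zero charge in Stage 0. In Stages 1 and 2, its charge is at least

$$
\frac{a_v}{A_r}\cdot\frac{8A_r}{4}=2a_v,
$$

so it prefers off. In Stages 3–5 it is blocked by $f_r$.

*Written values.* A value $v\in P_r$ is blocked by the old value of its register in Stage 0, and by $e_r$ in Stages 1–3. In Stages 4 and 5 it has zero charge.

*BS $e_r$.* If $r$ is ordinary, the charge is zero in Stages 0–2. In Stages 3–5 it is at least $a_{f_r}/4\ge259.5/16$, which exceeds $a_{e_r}=16$.

For the free rule, user $z$ contributes between $1/4$ and $1$ to the charge. In Stages 0–2 this is the whole charge, and the benefit is at least $1044$. In Stages 3–5 the benefit is at most $2088/(J+1)<1/4$.

In both cases, $e_r$ prefers on in Stages 0–2 and off in Stages 3–5.

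*BS $f_r$.* In Stages 0 and 1 it is blocked by a value of $E_r$. In Stages 2 and 3 its charge is zero. For the free rule, this is where we use $e_*\notin N(f_*)$. In Stages 4 and 5, we have $I_{f_r}=1$, and $I_v=2$ for each written value that is on. Taking $P'=P_r$ in Stage 5, we get

$$
F_{f_r}=\frac14\Big(B_r-\frac\lambda2-\sum_{v\in P'}a_v\Big).
$$

This is at least $\lambda/8$ in Stage 4 and equals $-\lambda/8$ in Stage 5.

Thus all the $F_i$ are nonzero, and the BSs that prefer to change state are exactly those listed in Table I.

*True utilities.* Given $c$, $s$, and $\nu$, the quantity (14) can take only finitely many values at on/off profiles. Let $\mu>0$ be the least nonzero absolute value. By (2) and (3), for $x\in[0,1]$,

$$
\frac{\partial U_i(x;p)}{\partial x}
=\frac{\delta a_i}{I_i+\delta a_ix}-\sum_{j\in N(i)}\frac{g_{i,j}\,\delta a_jp_j}{I_j(I_j+\delta a_jp_j)}
=\delta F_i(p)+O(\delta^2),
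$$

where the implied constant depends only on $c$, $s$, and $\nu$. For small $\delta$, this derivative has the sign of $F_i$ and absolute value at least $\delta\mu/2$ throughout $[0,1]$. The unique best response is then the preferred state, and switching to it gains at least $\epsilon_0=\delta\mu/2$. This proves i).

For ii), restore the edge $\{e_*,f_*\}$. Only the charge of $f_*$ can change. At Stage 0 it does not, since $e_*$ is off. At Stage 2 of the free rule it becomes $2088J$, so $f_*$ prefers off. At both profiles in ii), every BS now strictly prefers its current state.

For the complete graph, $\partial U_i/\partial x$ at $x=p_i$ equals $\partial R/\partial p_i$. Both profiles are therefore vertices of the cube at which all inward partial derivatives of $R$ are negative. They are strict local maxima. ■

## Appendix D
## Proof of Theorem 2

*The run.* In the initial configuration, every site other than the root has level 520. Each pointer is at the first child, or is done at a leaf. The root has level 260 and holds the token in state *back*. The free rule applies, and we let $\mathbf W^0$ be its Stage 2. The conditions in Table II are mutually exclusive, so the system is admissible.

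After each application of the free rule, the root has level zero and the token is *out*. If the pointer of the root is done, the system halts. Otherwise the token makes the following *trip*.

1. It follows pointers from the root $x_0$ through sites $x_1,\ldots,x_j$ of level zero, where $j\ge0$.
2. At $x_j$, it either lowers the level of a child $y$ or advances the pointer past $y$.
3. It returns, leaving $x_1,\ldots,x_j$ at level 520, and the free rule empties the root.

Each bank is empty when the trip has to fill it.

For a non-root site $x$, let $u_x=1$ if the pointer of its parent has not yet passed $x$, and $u_x=0$ otherwise. Define

$$
V=\sum_{x\ne\mathrm{root}}521^{\mathrm{depth}(x)}(\ell_x+u_x).
$$

A trip lowers $V$ by exactly

$$
521^{j+1}-520\sum_{i=1}^j521^i=521.
$$

Hence the system halts. A pointer passes $y$ only when $\ell_y=0$ and the pointer of $y$ is done. By induction, the whole subtree of $y$ then has level zero and all its pointers are done. That subtree is never changed again. At the halt, all slots are therefore empty and $V=0$. Let $\mathbf W^{\rm end}$ be the corresponding Stage 0 profile.

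The number of trips is $\sum_{x\ne\mathrm{root}}521^{\mathrm{depth}(x)}$. This is $e^{\Theta(n)}$, since the tree has depth $d(n-1)$. Each trip takes $O(n)$ moves.

*Locality.* Assign each rule to the site holding the token when it applies, and assign $z$ to the root. Fix an integer $\omega\ge2$, and let the BSs of two distinct rules conflict whenever their sites are within distance $\omega$. This includes all pairs of rules with intersecting supports.

The support size and the number of BSs per site are bounded in terms of $d$. The parameter $\nu$ is bounded in terms of $d$ and $\omega$. For a large constant $b$, place the BSs of site $x$ at distinct points of $bx+\{0,\ldots,b-1\}^d$. The gains are bounded and have bounded range, so (4) holds with $\Gamma$ independent of $n$. Proposition 2 now gives ii) and the local maximality in i).

*Rates.* Let $Q$ be a set of pairwise conflicting BSs. For any powers and any $i\in Q$, we have $I_i\ge\sum_{j\in Q}p_j$. Hence

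$$
\sum_{i\in Q}R_i\le\delta\sum_{i\in Q}\frac{a_ip_i}{I_i}\le\delta\max_{i\in Q}a_i.
$$

The values of each register form such a set. So do the BSs $e_r$ in a cube of sites of side $\omega$, and likewise the BSs $f_r$. Therefore

$$
R_{\rm opt}\le\delta\big[1+(520+2\lambda)n^d+4176\lceil n/\omega\rceil^d\big]. \tag{15}
$$

At $\mathbf W^0$, the full slots suffer no interference, so

$$
R(\mathbf W^0)\ge520(n^d-1)\log(1+\delta). \tag{16}
$$

At $\mathbf W^{\rm end}$, only $z$ and 522 light values per site are on. Without coordination all BSs are on, and each heavy value has $I_v\le1+\nu c$. For $\delta\le1$, these two facts give

$$
R(\mathbf W^{\rm end})\le\delta\big(1+522c^{-3/2}n^d\big),\qquad
R_{\rm unc}\ge\frac{260\,\delta n^d}{1+\nu c}. \tag{17}
$$

Choose $\omega$ large, which fixes $\nu$. Then choose $c$ large, $\delta$ small, and finally $n$ large. Equations (15) and (16) give $R_{\rm opt}=\Theta(M)$ and the first inequality of (9). By (17),

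$$
\frac{R(\mathbf W^{\rm end})}{R_{\rm unc}}\le\frac{(1+\nu c)(n^{-d}+522c^{-3/2})}{260}\le\kappa.
$$

This is the second inequality of (9). ■

## Appendix E
## Proof of Theorem 3

There is a fixed deterministic Turing machine, using only the tape cells of its input, whose acceptance problem is PSPACE-complete [14]. We may assume that the input occupies $n\ge2$ cells including end markers, that the head moves at every step, and that the machine halts exactly when it accepts.

Use the sites $0,1,\ldots,n$ on a line, with root 0 and no pointers. Give each site $x\ge1$ a further register with light values. It stores the symbol in tape cell $x$, together with the machine state if the head is there. Modify Table II as follows.

- For $x<n$, put $y=x+1$. Rule 1 applies if $\ell_y=0$, and Rule 2 applies otherwise.
- Replace Rule 3 by a rule under which an *out* token at site $n$ fills bank 1 and becomes *back*.
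- If the next step of the machine takes its head between cells $x$ and $x-1$, in either direction, Rule 4 at $x$ also performs that step.
- Omit Rule 4 at $x$ when the tape register of $x$ contains the halting state.

Start with all levels zero, the token *out* at the root, and the initial machine configuration on the tape. The additional changes involve only light values, so the system is admissible.

Each completed trip subtracts one, modulo $521^n$, from $\sum_{x=1}^n\ell_x521^{x-1}$. When this number is zero, the token travels to site $n$ and returns through every site. Thus, if the system runs forever, Rule 4 is applied infinitely often at every site $x\ge1$, and every step of the machine is eventually performed. If the machine halts, the token then stops at the cell that holds the halting state. If the machine never halts, some rule always applies. Hence the system halts exactly when the machine accepts.

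As in Appendix D, the number of BSs per site, the interaction range, and the parameters $s$ and $\nu$ are constant. Fix $c$ and a rational $\delta$ as in Proposition 2. The network is $(1,\alpha,\Gamma)$-local, has gains in a fixed finite set, and can be constructed in polynomial time. By Proposition 2, every run from the initial Stage 0 profile is finite if the machine accepts, and every run is infinite otherwise. ■
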